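\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\calI{\mathcal{I}}
\def\calG{\mathcal{G}}
\def\calC{\mathcal{C}}
\def\calD{\mathcal{D}}
\def\SC{\mathsf{SC}}
\def\NC{\mathsf{NC}}
\def\polylog{\mathrm{polylog}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Limits of Temporal Concatenation\\ for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal concatenation cuts a finite-horizon Markov decision process (MDP) into $K$ blocks, solves them in parallel, and joins the solutions. We ask whether a few rounds of communication between the blocks can remove its regret. They cannot. For every $\gamma>0$, any architecture with polynomial communication needs $\Omega(K^{1/3-\gamma})$ rounds to reach regret below $1/8$, even on instances with diameter one and only $\polylog(K)$ states. With $R$ rounds, the regret on such instances is $\Omega(\lfloor K/(4(R+1)^{3+\gamma})\rfloor)$. These bounds are unconditional. By contrast, one round suffices if either the noise or the control is removed. We also show that approximating the value of MDPs with polylogarithmically many states captures all computation in simultaneous polynomial time and polylogarithmic space, so it can be done in $\NC$ if and only if $\SC\subseteq\NC$. Both results come from an interactive proof whose verifier keeps its recursion stack in the time index of the MDP.
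\end{abstract}

\section{Introduction}

This paper is about how far dynamic programming can be parallelized along the time axis. Backward induction solves a finite-horizon Markov decision process (MDP) one step after another, so its running time grows with the horizon however many processors are available. Song and Xu \cite{SX} proposed a simple remedy, temporal concatenation: split the horizon, give each piece to a black-box solver, and run the resulting policies in sequence. They proved that a cut costs at most the diameter of the MDP when rewards lie in $[0,1]$, and that this is essentially tight for their heuristic. They presented it as a first step in a wider search for architectures that speed up existing solvers.

A large speed-up needs many blocks, and with $K$ blocks the regret can be of order $K$. The natural response is to let the blocks communicate. They could exchange estimates of their boundary values, use overlapping windows, or report to a coordinator that solves a coarse model. Several facts suggest that very few such rounds should be enough. A deterministic block with $n$ states is summarized exactly by an $n\times n$ matrix, and so, up to a reward vector, is a stochastic block with no decisions. Bellman operators are monotone and convex, and they never amplify an error. Finally, the known constant-accuracy hardness results for MDPs use a state space as large as the computation being simulated, so they say little when the horizon is long and the state space is small. This leads to our question:

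\emph{Can an MDP with a long horizon be solved to near optimality in a number of parallel rounds that is polynomial in the number of states and in the logarithm of the horizon?}

{\bf Preview of main results}. The answer is no. We allow the blocks unlimited local computation and arbitrary broadcast messages of polynomial total length. We show that $K^{1/3-\gamma}$ rounds are still necessary, on instances with $\polylog(K)$ states and the smallest possible diameter. Interior point methods need about $\sqrt K$ rounds on such instances, so the round complexity is a power of $K$ with exponent between $1/3$ and $1/2$. We do not determine this exponent. When the number of states may be polynomial in the number of rounds $R$, we do find the optimal regret up to a constant: it is of order $K/R$. Finally, we drop the block structure and consider all parallel algorithms. A fast one would parallelize every polynomial-time computation that uses polylogarithmic memory.

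{\bf Organization}. Section \ref{sec:form} defines the model. Section \ref{sec:main} states the theorems and compares them with earlier work. Section \ref{sec:ex} describes instances that escape the lower bound and algorithms that are subject to it. Section \ref{sec:conc} lists open questions. All proofs are in Appendix \ref{app}.

{\bf Notation}. We write $[k]=\{0,\ldots,k-1\}$. Logarithms are in base two, $\mathbf 1$ is the all-ones vector, and inequalities between vectors are coordinatewise. The field with $q$ elements is $\F_q$.

\section{Problem Formulation and Performance Metric}\label{sec:form}

\subsection{System Set-up}

An instance $\calI$ has horizon $[T]$, $n$ states, a finite action set, and a known initial state. Taking action $a$ in state $s$ at time $t$ earns $r_t(s,a)\in[0,1]$, and the next state is drawn from $P_t(\cdot\mid s,a)$. We write $V(\calI,\pi)$ for the total expected reward of a policy $\pi$, which may be randomized and history-dependent. The optimal value is $V^*(\calI)$, and $V_t^*(s)$ is the optimal reward from time $t$ onwards when starting in $s$.

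The \emph{diameter} $\tau_0$ is the least $\tau$ such that, from any state at any time $t\le T-\tau$, any prescribed state can be reached with probability one in exactly $\tau$ steps. This is the $0$-diameter of \cite{SX}. Diameter one means that the agent can move anywhere in a single step.

Let $K$ divide $T$. \emph{Block} $k\in[K]$ consists of the rewards and kernels at times $kT/K,\ldots,(k+1)T/K-1$. Its Bellman operator $B_k:\mathbb R^n\to\mathbb R^n$ maps a terminal reward vector to the vector of optimal values at the start of the block. It is monotone, convex, and nonexpansive in $\|\cdot\|_\infty$.

\subsection{Temporal Concatenation with Communication}

\begin{definition}[Architecture]\label{def:arch}
An \emph{$R$-round architecture with budget $M$} consists of $K$ machines with shared randomness and unlimited computing power. Machine $k$ receives block $k$ and the dimensions of the instance. In each of $R$ rounds, all machines simultaneously post messages on a public board. A message may depend on the sender's block, the randomness, and the messages of earlier rounds. Messages are self-delimiting and have total length at most $M$ bits. After the last round, each machine reads the board and outputs a policy for its own block. The output $\pi$ of the architecture is the concatenation of these policies.
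\end{definition}

Temporal concatenation is a $0$-round architecture. A central coordinator adds no power, because every machine can simulate it from the board. The final policies do not count against the budget.

\subsection{Performance Metric}

\begin{definition}[Regret]
The regret of an architecture on $\calI$ is $\Delta(\calI)=V^*(\calI)-\E\,V(\calI,\pi)$, where the expectation is over the shared randomness.
\end{definition}

\section{Main Results}\label{sec:main}

We begin with what can be achieved. The first theorem combines the diameter argument of \cite{SX} with standard interior point theory \cite{NN,Ren}. It serves as a benchmark for the lower bounds.

\begin{theorem}[Upper bounds on regret]\label{thm:upper}
Let $1\le G\le K$ be an integer and $\epsilon\in(0,1/2]$. The guarantee
\[
\Delta(\calI)\le\tau_0\left\lfloor\frac{K-1}{G}\right\rfloor+\epsilon
\]
is achieved on all instances by
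\begin{enumerate}
\item[(a)] an architecture with $G-1$ rounds and budget $O(Kn\log(T/\epsilon))$, and
\item[(b)] an architecture with $O(\sqrt{nG}\log(nT/\epsilon))$ rounds and $O(n^2\log(nT/\epsilon))$ bits per message.
\end{enumerate}
For $G=K$ the regret is at most $\epsilon$, with no assumption on the diameter.
\end{theorem}

Our main result shows that a polynomial number of rounds cannot be avoided.

\begin{theorem}[Lower bounds on regret]\label{thm:lower}
For every $\gamma\in(0,1]$ there is a constant $c$ with the following property. Let $M\ge K\ge4$ and $R\ge0$ be integers.
\begin{enumerate}
\item[(a)] There is a distribution over instances with diameter one, $n\le(\log M)^c$ states, $n+2$ actions, and horizon $T\le2^{(\log M)^c}$, on which every $R$-round architecture with budget $M$ has
\[
\E\,\Delta(\calI)\ \ge\ \frac18\left\lfloor\frac{K}{4(R+1)^{3+\gamma}}\right\rfloor .
\]
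\item[(b)] If the bound on the number of states is relaxed to $n\le((R+1)\log M)^c$, then the conclusion improves to
\[
\E\,\Delta(\calI)\ \ge\ \frac18\left\lfloor\frac{K}{R+3}\right\rfloor .
\]
\end{enumerate}
Both parts hold with two actions if the requirement on the diameter is dropped.
\end{theorem}

Suppose that $M$ is polynomial, or even quasi-polynomial, in $K$. Then $n$ and $\log T$ in part (a) are both $\polylog(K)$, yet regret below $1/8$ requires
\[
R+1>(K/4)^{1/(3+\gamma)}.
\]
For $M\ge K^2$, large $K$, and $R$ below this threshold, the best worst-case regret on this class lies between $K/(R+1)^{3+\gamma}$ and $K/(R+1)^2$, up to polylogarithmic factors. Part (b) matches Theorem \ref{thm:upper}(a) up to a constant whenever $R+3\le K$ and $M$ is a large enough polynomial in $K$. In that regime, the best use of $R$ rounds is simply to merge groups of $R+1$ blocks and apply temporal concatenation.

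Theorem \ref{thm:lower} uses the fact that the blocks are too large to be posted in full. The next result concerns algorithms that can read the whole instance. Recall that $\NC$ is the class of problems solvable by logspace-uniform circuits of polynomial size and polylogarithmic depth. The class $\SC$ consists of problems solvable in polynomial time and polylogarithmic space simultaneously.

Let $\textsc{Narrow}_c$ be the following promise problem. The input is an explicitly listed instance with horizon $T$, two actions, and at most $(\log T)^c$ states. Its probabilities are binary fractions with at most $(\log T)^c$ bits. Its rewards are zero except at the last step, where they lie in $\{0,1\}$. The task is to distinguish $V^*(\calI)=1$ from $V^*(\calI)\le1/16$.

\begin{theorem}[Completeness for small-space computation]\label{thm:sc}
For every $c$, the problem $\textsc{Narrow}_c$ is solvable in $\SC$. Every language in $\SC$ reduces in logarithmic space to $\textsc{Narrow}_c$ for some $c$. Hence all the problems $\textsc{Narrow}_c$ are solvable in $\NC$ if and only if $\SC\subseteq\NC$.
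\end{theorem}

In particular, unless $\SC\subseteq\NC$, no parallel algorithm with polynomial work and depth $\mathrm{poly}(n,\log T)$ approximates the value of an MDP to within $0.4$, even when the total reward lies in $[0,1]$.

\subsection{Related Work}

Besides \cite{SX}, the closest algorithmic work is that of S\"arkk\"a and Garc\'ia-Fern\'andez \cite{SG}. They solve deterministic finite-state and linear quadratic problems in depth logarithmic in the horizon, and they remark that extending their framework to general stochastic control is hard. Theorems \ref{thm:lower} and \ref{thm:sc} give a formal reason. Zhang, Nakahira and Qu \cite{ZNQ} obtain regret that decays exponentially in a look-ahead window, under a contraction assumption. Theorem \ref{thm:lower} shows that a small diameter cannot replace such an assumption. Soheili, Nadarajah and Yang \cite{SNY} solve a relaxation of a discounted problem with a horizon-independent number of parallel iterations. Their bound depends on the discount factor, so it does not conflict with ours.

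Papadimitriou and Tsitsiklis \cite{PT} proved that solving MDPs is $\mathsf P$-complete and that the deterministic case is in $\NC$. See \cite{LGM,LPKB} for related hardness results. A finite-horizon MDP can be viewed as a space-bounded public-coin interactive proof \cite{Con}. Through this correspondence, the protocols of Fortnow and Lund \cite{FL} and of Goldwasser, Kalai and Rothblum \cite{GKR} give hardness with a constant gap in value. Their verifiers have polynomially many configurations, so these results leave room for an algorithm of depth $\mathrm{poly}(n,\log T)$. Theorem \ref{thm:sc} requires a verifier with exponentially fewer configurations.

Shihab \cite{Shi} proves round lower bounds for distributed dynamic programming when machines can talk only to their neighbors. Those bounds come from distances in the network, and they do not apply to a public board. Lower bounds for parallel convex optimization \cite{Nem,BJLLS} need a dimension that is polynomial in the number of rounds, whereas each of our operators $B_k$ has polylogarithmic dimension. We know of no earlier polynomial round lower bound for MDPs with subpolynomially many states and unrestricted connectivity.

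Our proofs borrow several tools. Low-degree extensions, and the reduction of several evaluation claims to one along a curve, are standard in interactive proofs \cite{BF,LFKN,GKR}. Recursion over the checkpoints of a space-bounded computation appears, for example, in \cite{RRR}. Unrolling a recursion so that its cost falls on length rather than width is familiar from branching programs \cite{Bar}. Lemma \ref{lem:pointer} is a standard pointer chasing bound in the style of \cite{NW}. The new ingredient is a way to amplify soundness at an additive cost in the number of states, given by Lemmas \ref{lem:hold} and \ref{lem:amp}.

\section{Examples and Illustrative Applications}\label{sec:ex}

\subsection{Instances Solvable in One Round}

In each of the following cases, one round gives regret $\epsilon$ if numbers are posted with $O(\log(nT/\epsilon))$ bits.

\emph{No noise.} If transitions are deterministic, each machine posts the largest reward of a path through its block from $s$ to $s'$, for all $n^2$ pairs, marking those with no path. This table determines $B_k$.

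\emph{No control.} For a fixed policy, $B_k$ is affine and can be posted in full. So any Markov policy can be evaluated in one round.

\emph{Exponential budget.} If the diameter is one, every vector in the range of $B_k$ lies in $[0,1]^n$ up to a multiple of $\mathbf 1$. Each machine can post $B_k$ on a grid of $(K/\epsilon)^{O(n)}$ points, after which all machines perform backward induction on their own.

The difficulty in Theorem \ref{thm:lower} therefore comes from combining noise with control. The theorem also shows that the grid cannot be compressed very much: with a budget of $2^{n^{1/c}}$ bits, polynomially many rounds are needed.

\subsection{Black-Box and Iterative Methods}

Consider a coordinator with a black-box solver for each block. In every round it submits $\mathrm{poly}(K)$ terminal reward vectors to each solver. It receives the optimal values and the resulting end-of-block state distributions, to $\mathrm{poly}(K)$ bits. This is an architecture with polynomial budget, however the queries are chosen. It covers overlapping windows, parallel cutting-plane methods, and coarse-model corrections. All of them need $\Omega(K^{1/3-\gamma})$ consecutive solver calls on our instances to reach regret below $1/8$. If the solver's running time is linear in its horizon, the speed-up from $K$ blocks is at most $O(K^{2/3+\gamma})$.

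The same bound on the number of iterations applies to policy iteration and policy gradient methods run with $\mathrm{poly}(K)$ bits of precision. One round gives every machine the values and state distributions of the current policy at its boundaries, and the update is then local.

\section{Conclusion}\label{sec:conc}

A small state space and a small diameter do not make an MDP parallelizable in time. Removing the regret of temporal concatenation takes polynomially many rounds, whatever the blocks tell each other. An algorithm that avoided this by reading the whole instance would parallelize all of $\SC$.

The main open question is the exact exponent, which we have placed between $1/3$ and $1/2$. In our construction, checking a computation $b$ times longer takes about $b$ segments and $b^2$ time slots per segment, which is the source of the exponent $1/3$. A second question is how few states suffice for hardness, since we have not optimized the constant $c$. Finally, the instances are algebraic and built for the worst case. It would be useful to find conditions weaker than fast mixing that exclude them and hold in applications.

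\newpage
\appendix
\section*{Appendices}

\section{Proofs of Main Results}\label{app}

We first outline the argument behind Theorems \ref{thm:lower} and \ref{thm:sc}.

\emph{Verification.} The agent plays the prover in an interactive proof, and the state is a short claim about the memory of a program. Each stage replaces a claim about the memory after a gate by a claim about the memory before it. A false claim turns true with small probability. With $n$ states, this probability is only polynomially small in $n$, so the direct construction breaks down after $\mathrm{poly}(n)$ gates.

\emph{Amplification.} The error can be reduced by running a verifier twice, but a claim must be remembered during each run. Keeping it in the state would multiply the number of states at every level of recursion. We keep it in the clock instead: each possible value of the claim gets its own time slot, and the run takes place in that slot. To keep the number of slots small, only a coarse version of the claim is stored. The two runs are arranged so that cheating requires two separate failures.

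Section \ref{app:build} builds the verifier. Sections \ref{app:lower} and \ref{app:sc} apply it, and Section \ref{app:upper} proves the upper bounds.

\subsection{Verifying a Long Computation with Few States}\label{app:build}

\subsubsection*{Gadgets}

A \emph{gadget} of length $\lambda\ge1$ consists of finite sets $X_0,\ldots,X_\lambda$ and $\lambda$ \emph{stages}. Stage $j$ has a finite action set and a transition kernel from $X_{j-1}$ to $X_j\cup\{\bot\}$, where $\bot$ is an absorbing failure state. The \emph{inputs} are $X_0$, the \emph{outputs} are $X_\lambda$, and the \emph{width} is $\max_j|X_j|$. A \emph{strategy} chooses actions, and may use randomness and the whole history. Gadgets with matching outputs and inputs can be run in sequence.

We will need to run a gadget while holding on to an element $d$ of a finite set $D$. Holding $d$ \emph{in the state} means replacing each $X_j$ by $D\times X_j$, which multiplies the width by $|D|$. The alternative is to hold $d$ \emph{in the clock}.

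\begin{lemma}[Holding a value in the clock]\label{lem:hold}
Let $\calG$ have inputs $X$, outputs $Y$, length $\lambda$ and width $W$. There is a gadget of length $|D|\lambda$ and width at most $W+|D|(|X|+|Y|)$ which, on input $(d,x)$, runs $\calG$ once from $x$ and outputs $d$ together with the result, or $\bot$ if the run fails. Each of its stages applies one stage of $\calG$ to some states and leaves the others unchanged.
\end{lemma}

\begin{proof}
Order $D$ and divide time into $|D|$ slots of length $\lambda$. Within slot $d$, the state set is the disjoint union of three sets: the current state set of $\calG$, the waiting pairs $(d',x)$ with $d'>d$, and the finished pairs $(d',y)$ with $d'<d$. Waiting and finished pairs do not move. At the start of slot $d$, each pair $(d,x)$ is identified with the input $x$ of $\calG$. At its end, each output $y$ of $\calG$ is identified with the finished pair $(d,y)$. A process with input $(d,x)$ thus waits for slot $d$, runs $\calG$, and then waits until the end.
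\end{proof}

\subsubsection*{Programs and claims}

A \emph{gate} of fan-in at most $f$ reads at most $f$ specified bits of memory and overwrites them with an arbitrary function of their values. A \emph{program} is a sequence of gates. Fix a program with $J\ge1$ gates of fan-in at most $f$ acting on $S$ bits, where $2\le f\le S$. The construction has two further integer parameters, a dimension $m\ge1$ and a branching factor $b\ge2$. Put
\[
L=\lfloor\log_bJ\rfloor,\qquad h=\left\lceil((L+1)S)^{1/m}\right\rceil,\qquad\Lambda=mS(1+\log J).
\]
Then $f\le S\le\Lambda$ and $mh\le\Lambda$. Let $w$ be the power of two with
\begin{equation}\label{eq:w}
9b\Lambda^2\le w<18b\Lambda^2,
\end{equation}
and let $q=w^2$, so that $\F_w$ is a subfield of $\F_q$.

A \emph{memory} $x$ consists of registers $0,\ldots,L$ with $S$ bits each. The program acts on register $0$. A memory is \emph{$\ell$-clean} if its registers $1,\ldots,\ell$ are zero.

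Fix $H\subseteq\F_w$ of size $h$ and identify the cells of the memory with distinct points of $H^m$. For a cell $z$, let $\chi_z$ be the polynomial of degree less than $h$ in each of $m$ variables that equals $1$ at $z$ and $0$ on the rest of $H^m$. The extension of $x$ is $\hat x=\sum_zx_z\chi_z$. Its coefficients lie in $\F_w$ and its total degree is less than $mh$.

A \emph{claim} is a pair $(\alpha,v)$ in $\calC=\F_q^m\times\F_q$. It is \emph{true for $x$} if $\hat x(\alpha)=v$, and false otherwise. We regard $\bot$ as false. A claim is \emph{coarse} if it lies in $\calD=\F_w^m\times\F_w$.

\begin{definition}[Reduction]
A gadget whose inputs and outputs are claims \emph{reduces $x'$ to $x$ with error $\eta$} if the following hold.
\begin{enumerate}
\item[(i)] From every claim true for $x'$, some strategy outputs a claim true for $x$ with probability one.
\item[(ii)] From every claim false for $x'$, every strategy outputs a claim true for $x$ with probability at most $\eta$.
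\end{enumerate}
Let $\Phi$ be a program acting on register $0$. A gadget is an \emph{$\ell$-verifier for $\Phi$ with error $\eta$} if it reduces $\Phi(x)$ to $x$ with error $\eta$ for every $\ell$-clean $x$.
\end{definition}

When reductions are run in sequence, their errors add.

\subsubsection*{Three basic gadgets}

The \emph{curve test} takes claims $(\alpha_0,v_0),\ldots,(\alpha_j,v_j)$ with $j\le f$. Fix distinct $e_0,\ldots,e_f\in\F_q$, and let $\Gamma:\F_q\to\F_q^m$ be the polynomial curve of degree at most $j$ with $\Gamma(e_i)=\alpha_i$. The action is a univariate polynomial $g$ over $\F_q$ of degree at most $fmh$. If $g(e_i)\ne v_i$ for some $i$, the output is $\bot$. Otherwise it is $(\Gamma(e),g(e))$ for a uniform $e\in\F_q$.

If all the claims are true for $x$, the action $g=\hat x\circ\Gamma$ gives a true output. If one is false, every $g$ that passes the check differs from $\hat x\circ\Gamma$. The two polynomials then agree on at most $fmh$ points, so the output is true with probability at most
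\[
fmh/q\le\xi:=\Lambda^2/q.
\]

\emph{Merge.} This is the curve test on two claims. It takes one stage.

\emph{Gate.} Suppose that a gate replaces the contents $u$ of cells $z_1,\ldots,z_j$ by $\phi(u)$, turning $x$ into $x'$. Then
\begin{equation}\label{eq:gate}
\hat x'=\hat x+\sum_{i=1}^j(\phi(u)_i-u_i)\chi_{z_i}.
\end{equation}
On input $(\alpha,v)$, the action is a pair $(u',g)$ with $u'\in\{0,1\}^j$. The gadget applies the curve test, with polynomial $g$, to the claims
\[
\Big(\alpha,\ v-\sum_{i=1}^j(\phi(u')_i-u'_i)\chi_{z_i}(\alpha)\Big),\quad(z_1,u'_1),\ \ldots,\ (z_j,u'_j).
\]
If $u'\ne u$, one of the last $j$ claims is false for $x$. If $u'=u$, they are all true, and by \eqref{eq:gate} the first is true for $x$ exactly when the input is true for $x'$. So this single stage reduces $x'$ to $x$ with error $\xi$, for every $x$. The \emph{direct verifier} of a program runs these gadgets for its gates in reverse order.

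\emph{Coarsen.} This gadget has $m$ stages. In stage $i$, with current claim $(\alpha,v)$, the action is a univariate polynomial $g$ of degree less than $h$. If $g$ does not take the value $v$ at the $i$th coordinate of $\alpha$, the output is $\bot$. Otherwise that coordinate is replaced by a uniform $e\in\F_w$, and $v$ is replaced by $g(e)$. In the last stage, a result with $v\notin\F_w$ is replaced by $\bot$. Every output other than $\bot$ is therefore coarse.

Taking $g$ to be the restriction of $\hat x$ to the $i$th axis-parallel line through $\alpha$ keeps a true claim true, and $\hat x$ maps $\F_w^m$ into $\F_w$. A false claim turns true in a given stage with probability at most $h/w$. So Coarsen reduces $x$ to $x$ with error $mh/w\le1/(8b)$.

\subsubsection*{Amplification}

\begin{lemma}[Amplification]\label{lem:amp}
Let $1\le\ell\le L$. Let $\calG$ be an $(\ell-1)$-verifier for $\Phi$ with error $1/(8b)$, length $\lambda$ and width $W$. Then $\Phi$ has an $\ell$-verifier with error $1/(8b^2)$, length at most $3w^{m+1}\lambda$, and width at most $W+|\calC|^3$.
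\end{lemma}

\begin{proof}
Let $x$ be $\ell$-clean. Let $\sigma$ and $\sigma'$ be the contents of register $0$ before and after $\Phi$. We use four memories, which agree outside registers $0$ and $\ell$. Showing only these two registers, they are
\[
x=(\sigma,0),\qquad x'=(\sigma',0),\qquad y=(\sigma,\sigma),\qquad y'=(\sigma',\sigma).
\]
Both $x$ and $y$ are $(\ell-1)$-clean, so $\calG$ reduces $x'$ to $x$ and also $y'$ to $y$. We need three auxiliary programs, each with $S$ gates of fan-in at most two.
\begin{itemize}
\item \textsc{Save} copies register $0$ into register $\ell$. It maps $x$ to $y$.
\item \textsc{Clear} sets register $\ell$ to zero. It maps $y'$ to $x'$.
\item \textsc{Restore} moves register $\ell$ into register $0$ and leaves zeros behind. It maps $y'$ to $x$.
\end{itemize}
On input $C$, a claim about $x'$, the new gadget does the following.
\begin{enumerate}
\item Coarsen a copy of $C$, obtaining $D_1$ (about $x'$).
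\item Holding $D_1$ in the clock, run $\calG$ on $C$, obtaining $C_1$ (about $x$).
\item Coarsen a copy of $C_1$, obtaining $D_2$ (about $x$).
\item Pass $D_1$ through the direct verifier of \textsc{Clear}, and $C_1$ through that of \textsc{Restore}. Merge the results into $C_2$ (about $y'$).
\item Holding $D_2$ in the clock, run $\calG$ on $C_2$, obtaining $C_3$ (about $y$).
\item Pass $C_3$ through the direct verifier of \textsc{Save}, and merge the result with $D_2$. Output the merged claim (about $x$).
\end{enumerate}
In steps 1, 3, 4 and 6, claims that are needed later are held in the state. If any component outputs $\bot$, so does the whole gadget. The description does not depend on $x$.

\emph{Size.} Steps 1, 3, 4 and 6 hold at most three claims at once, and take $3S+2+2m\le7\Lambda\le w$ stages in total. By Lemma \ref{lem:hold}, steps 2 and 5 each have length $w^{m+1}\lambda$ and width at most $W+2|\calD||\calC|\le W+|\calC|^3$. The size bounds follow.

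\emph{True input.} Using the strategy from property (i) in every component keeps all claims true.

\emph{False input.} Say that a component \emph{slips} if it receives a false claim and outputs a true one. Given the history before a component starts, its probability of slipping is at most its error. There are $3S+2$ curve tests in steps 4 and 6. By \eqref{eq:w}, the probability that any of them slips is at most
\[
(3S+2)\xi\le\frac{5\Lambda^3}{81b^2\Lambda^4}\le\frac1{16b^2}.
\]
Suppose that none of them slips, $C$ is false, and the output is true. Then $C_3$ and $D_2$ are true. Moreover, $C_2$ is false if either $C_1$ or $D_1$ is false. There are three cases.
\begin{itemize}
\item If $C_1$ is false, then steps 3 and 5 both slipped.
\item If $C_1$ and $D_1$ are true, then steps 1 and 2 both slipped.
\item If $C_1$ is true and $D_1$ is false, then steps 2 and 5 both slipped.
\end{itemize}
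Each of steps 1, 2, 3 and 5 has error at most $1/(8b)$. Conditioning on the history before the later step, each of these pairs of slips has probability at most $1/(64b^2)$. The total error is at most
\[
\frac1{16b^2}+\frac3{64b^2}<\frac1{8b^2}.\qedhere
\]
\end{proof}

\begin{lemma}[The verifier]\label{lem:ver}
The whole program has an $L$-verifier with error $1/16$, width at most $(L+1)q^{3(m+1)}$, and at most $A=2^fq^{fmh+1}$ actions per stage. Each stage depends on at most one gate of the program. The state sets, the action sets, and the assignment of gates to stages depend only on $J,S,f,m,b$. Moreover:
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1]$ and $b=\lceil(3(18\Lambda^2)^{m+1})^{1/\gamma}\rceil$, the length is at most $2J^{m+2+\gamma}$. For fixed $m$ and $\gamma$, both $q$ and the width are polynomial in $\Lambda$.
\item[(b)] For $b=J+1$, the length is $J$. For fixed $m$, both $q$ and the width are polynomial in $J\Lambda$.
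\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $\ell\le L$ that every segment of at most $b^\ell$ consecutive gates has an $\ell$-verifier with error $1/(8b^2)$, length at most $(3bw^{m+1})^\ell$, and width at most $(\ell+1)|\calC|^3$. For $\ell=0$, use the Gate gadget, since $\xi\le1/(8b^2)$. For $\ell\ge1$, split the segment into at most $b$ pieces of at most $b^{\ell-1}$ gates, and run their verifiers in reverse order. The program preserves cleanness, so this is an $(\ell-1)$-verifier with error $1/(8b)$. Now apply Lemma \ref{lem:amp}.

Split the whole program into $\lceil J/b^L\rceil\le b$ segments and run their $L$-verifiers in reverse order. The error is at most $1/(8b)\le1/16$, and the length is at most
\[
\lceil J/b^L\rceil(3bw^{m+1})^L\le2J(3w^{m+1})^L.
\]
Every stage is a stage of one basic gadget, with other data carried along. This gives the statements about actions and dependence, after padding all action sets to size $A$ by repetition. In case (a), \eqref{eq:w} gives $3w^{m+1}\le b^{m+1+\gamma}$, and $b^L\le J$. In case (b) we have $L=0$, so the gadget is the direct verifier.
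\end{proof}

\subsubsection*{From a gadget to an MDP with two actions}

Replace each stage by $A$ time steps, and mark each state as pending or done. At step $i$, a pending state has two choices. It may wait, or it may use the $i$th action of the stage and become done. At step $A$, both choices use action $A$. Done states do not move, and the marks are reset on entering the next stage. Waiting reveals nothing about the randomness of the stage, so policies of this MDP and strategies of the gadget produce the same distributions over outputs.

For a gadget of width $W$, we reuse the same $2(W+1)$ state names at all times. Transitions from names that are not in use lead to $\bot$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The program to be verified will chase pointers. We include a proof of the required communication bound for completeness.

\begin{lemma}[Pointer chasing]\label{lem:pointer}
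Let $\phi_1,\ldots,\phi_{R+1}$ be independent uniformly random maps from $\{0,1\}^S$ to itself. Let $p_0=0$ and $p_j=\phi_j(p_{j-1})$. Player $j$ holds $\phi_j$, and the players run a deterministic $R$-round protocol on a public board with budget $M$. Then any function of the final board equals the first bit of $p_{R+1}$ with probability at most
\[
\frac12+R\sqrt{(M+RS)/2^S}.
\]
\end{lemma}

\begin{proof}
Let $Z_j$ consist of $p_1,\ldots,p_j$ and the board after $j$ rounds. Fixing $Z_j$ imposes a separate condition on each map, so the maps are conditionally independent given $Z_j$. Let $\theta_j$ be the expected total variation distance between the law of $p_{j+1}$ given $Z_j$ and the uniform law. Then $\theta_0=0$.

Fix $1\le j\le R$, and let $Y$ consist of $Z_{j-1}$ and the message of player $j+1$ in round $j$. Given $Z_{j-1}$, the map $\phi_{j+1}$ and this message are independent of $p_j$ and the other messages of round $j$. This has two consequences. The law of $\phi_{j+1}$ given $Z_j$ is its law given $Y$, and the law of $p_j$ given $Y$ is its law given $Z_{j-1}$.

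Let $\beta(u,Y)\in[0,1]$ be the distance from uniform of the law of $\phi_{j+1}(u)$ given $Y$. The two consequences give
\[
\theta_j=\E\,\beta(p_j,Y)\le\theta_{j-1}+2^{-S}\sum_u\E\,\beta(u,Y).
\]
By the inequalities of Pinsker and Jensen, the last term is at most $\big(2^{-S}\sum_uI(\phi_{j+1}(u);Y)\big)^{1/2}$. The entries of $\phi_{j+1}$ are independent, so the sum of these mutual informations is at most the entropy of $Y$, which is at most $M+RS$. Hence $\theta_R\le R\sqrt{(M+RS)/2^S}$. The final board is a function of $Z_R$, which proves the lemma.
\end{proof}

We may assume $R+3\le K$, since otherwise both bounds in the theorem are zero. Take
\[
J=R+1,\qquad m=1,\qquad f=S=14\lceil\log M\rceil.
\]
Since $R\le M$, $S\le2^{S/2}$ and $M\ge4$,
\begin{equation}\label{eq:adv}
R\sqrt{(M+RS)/2^S}\le\sqrt{2M^3\,2^{-S/2}}\le\sqrt2\,M^{-2}\le1/8.
\end{equation}

\emph{Episodes.} Draw maps $\phi_1,\ldots,\phi_J$ as in Lemma \ref{lem:pointer}, and regard each as one gate on register $0$. Let $z$ be the first cell of that register. An \emph{episode} consists of the following blocks, each of $A$ steps.
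\begin{itemize}
\item An opening block. At its first step, from every state including $\bot$, action $v\in\{0,1\}$ leads to the claim $(z,v)$. The state then stays fixed. We call $v$ the \emph{guess}.
\item One block for each stage of the verifier of Lemma \ref{lem:ver}, in its two-action form.
\item A closing block, in which the state stays fixed. The episode \emph{accepts} if the state at its last step is a claim of the form $(\alpha,0)$, that is, a claim true for the all-zero memory.
\end{itemize}
If the guess is the first bit of $p_J$, some policy makes the episode accept with probability one. Otherwise the episode accepts with probability at most $1/16$. Each block depends on at most one map, and the opening block depends on none.

The number $K_0$ of blocks in an episode is at most $2J^{3+\gamma}+2\le4(R+1)^{3+\gamma}$ under choice (a) of Lemma \ref{lem:ver}, and equals $R+3$ under choice (b).

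\emph{The instance.} Concatenate $E=\lfloor K/K_0\rfloor$ episodes with independent maps, and fill up to $K$ blocks with steps that leave the state unchanged. Each of the two ordinary actions earns $1/2$, except at the last step of an accepting episode, where it earns $1$. At every time step we also add $n$ \emph{jump} actions, one for each state. A jump moves to its state with certainty and earns $0$. The diameter is therefore one.

We have $\Lambda=O(\log^2M)$, so Lemma \ref{lem:ver} gives the stated bounds on $n$. Also $T=KA$ with $\log A=S+(Sh+1)\log q$, which is polynomial in $\log M$ in both cases.

\emph{Regret.} A policy that guesses correctly and keeps its claims true shows that $V^*(\calI)\ge T/2+E/2$. Call an episode \emph{won} if it accepts and contains no jump. A jump loses $1/2$ and acceptance gains only $1/2$. So every trajectory has total reward at most $T/2$ plus half the number of episodes won.

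Fix an architecture and one episode. Condition on the shared randomness, the maps of all other episodes, and all random variables that drive the transitions and the policies. These are independent of the maps of our episode. Let player $j$ simulate every machine whose block is assigned $\phi_j$ in this episode. Let player $1$ also simulate the remaining machines, whose inputs are now fixed. This is a protocol as in Lemma \ref{lem:pointer}.

The policies of the earlier blocks and of the opening block are now functions of the board. So are the trajectory up to the episode and the guess, which we define to be $0$ if the first action is a jump. By \eqref{eq:adv}, the guess is correct with probability at most $5/8$, and this bound survives removing the conditioning.

Next, condition on the instance, the output policy, and a trajectory up to a wrong guess. Following the policy until its first jump, and continuing arbitrarily from there, defines a strategy for the verifier. So the episode is won with conditional probability at most $1/16$. Summing over the episodes,
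\[
\E\,\Delta(\calI)\ge\frac E2\left(1-\frac58-\frac1{16}\right)\ge\frac E8 .
\]
The two bounds on $K_0$ give parts (a) and (b). The argument is unchanged if the jumps are omitted, which gives the statement for two actions. \qed

\subsection{Proof of Theorem \ref{thm:sc}}\label{app:sc}

For membership, run backward induction, keeping only the current and previous value vectors and rounding each to $O(\log T)$ bits. Bellman operators are nonexpansive, so the rounding errors add up to less than $1/4$. This takes polynomial time and polylogarithmic space.

For hardness, take a machine that decides a language in polynomial time and polylogarithmic space, and an input of length $N$. Store its configuration, including the position of the input head, in polylogarithmically many bits. To simulate a step, compare the head position with each of the $N$ input positions in turn, and copy the hardwired symbol when they match. Then update the configuration by a small circuit. This gives a program with $J$ gates of fan-in at most $3$ on $S\le(\log J)^a$ bits, where $N\le J\le N^{O(1)}$ and $a$ is a constant integer. Started from zeros, the program leaves the answer in its first cell $z$. Its $j$th gate is computable in logarithmic space.

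Apply Lemma \ref{lem:ver}(a) with $f=3$, $m=2(a+1)$ and $\gamma=1$. Then $\Lambda$, $q$ and the width are polylogarithmic in $J$, and $h=O(\sqrt{\log J})$. Hence
\[
A=2^{O(\sqrt{\log J}\,\log\log J)}=J^{o(1)}.
\]
Convert the verifier into an MDP with two actions and initial state $(z,1)$. Add a last step that earns $1$ exactly at the claims $(\alpha,0)$. The value is $1$ if the input is in the language, and at most $1/16$ otherwise. The horizon lies between $J$ and $2AJ^{m+3}+1$, and all probabilities are multiples of $1/q$. So this is an instance of $\textsc{Narrow}_c$ for some constant $c$.

To print the instance, traverse the recursion of Lemma \ref{lem:ver} depth first. At each level we store the index of the current piece, the position in the six-step procedure, and the current slot. This takes $O(\log b)$ bits per level, and $O((L+1)\log b)=O(\log N)$ bits in total. A state can be named by a level, a constant number of flags, and at most three claims, which takes $O(\log\log N)$ bits. An action of a stage has $\log A=O(\log N)$ bits. A transition probability is found by enumerating the random field element and doing arithmetic in $\F_q$. The reduction therefore runs in logarithmic space.

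The last statement of the theorem follows because $\NC$ is closed under such reductions. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Divide the blocks into $\lceil K/G\rceil$ consecutive groups of at most $G$ blocks. Treat each group as a separate MDP with zero terminal reward.

\emph{The cost of a cut.} As in \cite{SX}, we have $\max_sV_t^*(s)-\min_sV_t^*(s)\le\tau_0$ for every $t$. This is immediate if $T-t\le\tau_0$. Otherwise the agent can reach a maximizer of $V^*_{t+\tau_0}$ from any state, so every $V_t^*(s)$ lies between $\max V^*_{t+\tau_0}$ and $\tau_0+\max V^*_{t+\tau_0}$. Ignoring the continuation value at the end of a group therefore loses at most $\tau_0$. There are $\lfloor(K-1)/G\rfloor$ cuts between groups.

\emph{Solving a group.} Number the blocks of a group $0,\ldots,G-1$; a shorter group is handled in the same way. Let $U_G=0$ and $U_k=B_kU_{k+1}$. Suppose that machine $k$ knows $U_{k+1}$ to within $\epsilon'=\epsilon/(2K)$ in $\|\cdot\|_\infty$, and outputs an optimal policy for this estimated terminal reward. It then loses at most $2\epsilon'$ from any starting state, for a total of at most $\epsilon$ over all blocks. It remains to compute the estimates.

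For (a), the machines of a group take turns from last to second. Each applies its operator to the previous post, or to zero, and posts the result rounded to within $\epsilon'/K$. The errors add by nonexpansiveness.

For (b), put $y_G=0$ and minimize the sum of all coordinates of $y=(y_0,\ldots,y_{G-1})$ subject to
\begin{equation}\label{eq:lp}
y_k\ge B_ky_{k+1},\qquad\|y_k\|_\infty\le3T,\qquad\|y_{k+1}\|_\infty\le3T\qquad(k\in[G]).
\end{equation}
The point $U$ is feasible, and every feasible $y$ satisfies $y\ge U$. So an $\epsilon'$-optimal feasible point gives the required estimates. The feasible set contains the $\ell_\infty$ ball of radius $1/2$ around the known point $y^\circ$ with $y^\circ_k=2(G-k)(T/K)\mathbf 1$.

The $k$th constraint in \eqref{eq:lp} defines a convex body of dimension at most $2n$ that is known to machine $k$. Every convex body of dimension $d$ has a self-concordant barrier with parameter $O(d)$ \cite[Section 2.5]{NN}. Let $F$ be the sum of these barriers, which has parameter $\nu=O(nG)$. For a domain that contains a ball of radius $\rho_1$ around the starting point and has diameter $\rho_2$, the two-phase short-step barrier method reaches relative accuracy $\zeta$ in $O(\sqrt\nu\log(\nu\rho_2/(\rho_1\zeta)))$ Newton steps \cite[Section 2.4]{Ren}. Here this is $O(\sqrt{nG}\log(nT/\epsilon))$. Each step takes one round, in which every machine posts the gradient and Hessian of its barrier at the current point.

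\emph{Precision.} In this paragraph, ``polynomial'' means polynomial in $nT/\epsilon$. The iterates stay within a small constant local distance of two paths. On the first, $\nabla F(y)=\theta\nabla F(y^\circ)$ with $\theta\in[0,1]$, and $\|\nabla F(y^\circ)\|_1\le2\nu$. On the second, $\nabla F(y)=-\theta\mathbf 1$ with $\theta$ polynomially bounded. Let $y$ lie on either path, let $y'$ be feasible, and let $\rho$ be the local norm at $y$ of $u=(y'-y)/2$. The standard barrier inequalities give
\[
\frac{\rho^2}{1+\rho}\le\langle\nabla F(y+u)-\nabla F(y),u\rangle\le\nu+|\langle\nabla F(y),u\rangle|.
\]
So $\rho$ is polynomially bounded. Since the feasible set contains a ball of radius $1/2$, the eigenvalues of $\nabla^2F(y)$ are polynomially bounded above. They are inverse polynomially bounded below because the local unit ball lies in the bounded feasible set. The same bounds hold at the iterates, up to constant factors. Rounding the messages to $O(\log(nT/\epsilon))$ bits therefore changes each Newton step by an arbitrarily small constant in the local norm, which the short-step method tolerates. \qed

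\end{document}
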